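# ON THE CONVERGENCE THRESHOLD FOR EQUATIONS WITH NONDIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton–Kantorovich iteration for $F(x)+G(x)=0$, where $F'(x_0)=I$, $F'$ has a concave modulus of continuity, and $G$ is only Lipschitz, with constant $\varepsilon\in(0,1)$. We extend a theorem of Argyros by majorizing the steps and the distance from $x_0$ separately. Suppose that the modulus is $(1-\varepsilon)\phi$ on the unit ball, with $\phi(1)=1$ and $\phi'(1-)>0$. If $\int_0^1\phi(t)t^{-3/2}dt<\infty$, the usual existence condition alone implies convergence in every Banach space, for all $\varepsilon$ near $1$. If the integral diverges, this fails for every $\varepsilon$. For Hölder derivatives the critical exponent is therefore $1/2$.

*Keywords and phrases:* Banach space, Newton's method, nondifferentiable operator, majorant, Hölder condition.

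## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces and $U(x_0,R)\subset X$ is a closed ball. The operators $F,G:U(x_0,R)\to Y$ are continuous, $F$ is Fréchet differentiable in the interior, and $F'(x_0)$ is invertible. After multiplying by $F'(x_0)^{-1}$ we may take $Y=X$ and $F'(x_0)=I$. We fix $a>0$ with $\|F(x_0)+G(x_0)\|\le a$ and assume that

$$\|F'(x+h)-F'(x)\|\le A(r,\|h\|),\tag{1}$$

$$\|G(x+h)-G(x)\|\le B(r,\|h\|)\tag{2}$$

whenever $\|x-x_0\|\le r$ and $r+\|h\|<R$. The functions $A,B\ge0$ are continuous and non-decreasing in each variable, and $A(0,0)=0$. Decreasing $R$ if necessary, we suppose that $A(0,r)<1$ for $r<R$. We wish to solve

$$F(x)+G(x)=0\tag{3}$$

by Zincenko's iteration [13]

$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)+G(x_n)),\quad n=0,1,2,\dots.\tag{4}$$

When $B(r,t)=\varepsilon t$ with $0<\varepsilon<1$, the natural scalar model consists of

$$p(r)=r-\int_0^rA(0,t)\,dt,\qquad \chi(r)=a+\varepsilon r-p(r),\tag{5}$$

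$$q_0=0,\qquad q_{n+1}=q_n+\chi(q_n)/p'(q_n).\tag{6}$$

The usual *existence condition* for (3) is that $\chi$ has a zero in $[0,R]$. We denote the smallest zero by $s$.

For Lipschitz derivatives, Zabrejko and Nguen [12] proved that the existence condition implies the convergence of (4). Argyros [2, Theorem 2] considered (1) with $A(0,\cdot)$ convex. Besides the existence condition he required

$$A(0,R)<1,\qquad a+\frac{\int_0^RA(R,t)\,dt+\varepsilon R}{1-A(0,R)}\le R.\tag{7}$$

He also noted that he had aimed at error bounds in terms of $\{q_n\}$, but had to use a larger sequence. Later work treats Newton-like methods [6], [4] and regularly smooth operators [11].

For $G=0$ and Hölder derivatives, the range between the known convergence conditions and the existence condition is called the "terra incognita". It has been narrowed in [1], [8], [7], [3]. As far as we know, no published theorem reaches the existence condition for a Hölder exponent below $1$, with or without $G$.

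In this paper we first prove a majorant theorem under (1) and (2) that contains the convergence theorem of [2]. We deduce that if $A(r,t)\le\omega(t)$ for a concave modulus $\omega$, then (7) and the convexity assumption can be replaced by

$$\int_0^s\frac{\omega(\chi(r))}{\chi(r)}\,dr\le\frac{\varepsilon^2}{2},\tag{8}$$

and that in this case $\|x_n-x^*\|\le2(s-q_n)$.

Condition (8) can hold when $s$ is a double zero. For example, let $A(r,t)=kt^\theta$, $0<\theta<1$, and $R=((1-\varepsilon)/k)^{1/\theta}$. The existence condition is then

$$ka^\theta\le\Big(\frac{\theta}{1+\theta}\Big)^\theta(1-\varepsilon)^{1+\theta}.\tag{9}$$

It cannot be weakened, since beyond it (3) may have no solution. We show that (9) alone implies convergence if

$$4(1-\varepsilon)^\theta\le(2\theta-1)\varepsilon^2\qquad\text{or}\qquad 1-\theta\le\varepsilon^2/200.\tag{10}$$

For $\theta\le1/2$ we show that (9) is insufficient for every $\varepsilon\in(0,1)$, and we estimate the gap from both sides as $\varepsilon\to1$. Our main result, Theorem 3, gives this dichotomy for general concave moduli. Finally, we prove that the classical scheme with one majorizing sequence never reaches (9).

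## 2. Convergence Theorems

The function $p$ in (5) is concave and strictly increasing on $[0,R]$, and $p'\le1$. The first theorem allows arbitrary $A$ and $B$.

**Theorem 1.** *Let $t_n,d_n\ge0$ satisfy $t_0=0$, $d_0\ge a$, $t_n+d_n<R$ and $\sum d_n<\infty$. Put $E_n=\int_0^{d_n}A(t_n,t)\,dt$. Suppose that for every $n$*

$$p'(t_{n+1})\,d_{n+1}\ge E_n+B(t_n,d_n),\tag{11}$$

*and that for every $n$ at least one of the following holds:*

$$t_{n+1}\ge t_n+d_n,\tag{12}$$

$$p(t_{n+1})\ge a+B(0,t_n)+E_n.\tag{13}$$

*Then the iterates (4) are well defined and converge to a solution $x^*$ of (3), and*

$$\|x_n-x_0\|\le t_n,\qquad\|x_{n+1}-x_n\|\le d_n,\qquad\|x_n-x^*\|\le\sum_{m\ge n}d_m.$$

**Proof.** Write $H=F+G$. We prove by induction that

$$\|x_n-x_0\|\le t_n,\qquad\|H(x_n)\|\le p'(t_n)d_n.$$

Both inequalities hold for $n=0$. Assume them for $n$. By (1) and the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}\|\le1/p'(t_n)$. Hence $\|x_{n+1}-x_n\|\le d_n$ and $\|x_{n+1}-x_0\|\le t_n+d_n<R$. From (4) and (1),

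$$\|F(x_{n+1})+G(x_n)\|=\|F(x_{n+1})-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|\le E_n.$$

Together with (2) and (11), this gives the bound on $H(x_{n+1})$.

The bound on $\|x_{n+1}-x_0\|$ is immediate under (12). Suppose that (13) holds. By (1), $\|F(x)-F(x_0)\|\ge p(\|x-x_0\|)$ in the open ball. Moreover,

$$F(x_{n+1})-F(x_0)=[F(x_{n+1})+G(x_n)]-[G(x_n)-G(x_0)]-H(x_0).$$

Therefore $p(\|x_{n+1}-x_0\|)\le E_n+B(0,t_n)+a\le p(t_{n+1})$, and the induction is complete.

Since $\sum d_n<\infty$, the iterates converge. Their limit solves (3) because $\|H(x_n)\|\le d_n\to0$. ∎

Conditions (11) and (12) form the classical majorant scheme; see [10], [12]. The alternative (13) rests on a standard lower bound for $\|F(x)-F(x_0)\|$. Its advantage is that $d_n$ enters only through the remainder $E_n$.

From now on $B(r,t)=\varepsilon t$ with $0<\varepsilon<1$, and we write

$$\lambda=1-\varepsilon,\qquad g=-\chi'=p'-\varepsilon,\qquad\nu=\chi/p'.$$

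A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(t)/t$ is non-increasing. We put $\Omega(t)=\int_0^t\omega$.

Under the existence condition, convexity gives $0<\chi(r)\le g(r)(s-r)$ on $[0,s)$. Thus $\chi$ decreases there, $r<r+\nu(r)<s$, and $q_n$ increases to $s$. The map $r\mapsto r+\nu(r)$ is non-decreasing, since for $r<r'<s$

$$\nu(r')\ge\chi(r')/p'(r)\ge\nu(r)-(r'-r).$$

**Lemma 1.** *Assume the existence condition, and let $\omega$ be a modulus. Let $t_N\in[0,s)$, $d_N>0$ and $\gamma\ge g(t_N)/p'(t_N)$. Suppose that*

$$J:=\frac1\varepsilon\int_{t_N}^s\frac{\omega(\chi)}{\chi}\,dr\le1,\qquad\Big(\frac{\nu(t_N)}{d_N}+\gamma\Big)\exp(-J)\ge\gamma+\max\{\tfrac12,\gamma\}.\tag{14}$$

*Then the equations*

$$p(t_{n+1})=a+\varepsilon t_n+\Omega(d_n),\qquad p'(t_{n+1})d_{n+1}=\varepsilon d_n+\Omega(d_n)\tag{15}$$

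*define sequences such that, for all $n\ge N$,*

$$t_n+d_n<s,\qquad d_n\le2\nu(t_n)\le2(t_{n+1}-t_n).$$

**Proof.** Put $\nu_n=\nu(t_n)$ and $u_n=\nu_n/d_n$. We show by induction that $t_N\le t_n<s$ and

$$u_n+\gamma\ge(u_N+\gamma)\exp\Big(-\frac1\varepsilon\int_{t_N}^{t_n}\frac{\omega(\chi)}{\chi}\,dr\Big).\tag{16}$$

This is clear for $n=N$. Assume it for $n$. Then $u_n>\max\{\frac12,\gamma\}$ by (14). The function $g/p'=1-\varepsilon/p'$ is non-increasing, so $\nu_n\le\gamma(s-t_n)$. Hence $d_n<2\nu_n$ and $d_n<s-t_n$.

Let $\sigma_n=\Omega(d_n)/(\varepsilon d_n)$. On $[t_n,s)$ we have $\chi\le\nu_n$, and so $\omega(\chi)/\chi\ge\omega(\nu_n)/\nu_n$. Jensen's inequality gives

$$\sigma_n\le\frac{\omega(d_n/2)}{\varepsilon}\le\frac{\omega(\nu_n)}{\varepsilon}\le\frac1\varepsilon\int_{t_n}^{t_n+\nu_n}\frac{\omega(\chi)}{\chi}\,dr\le1.\tag{17}$$

Thus $\Omega(d_n)<\varepsilon(s-t_n)$, and $a+\varepsilon t_n+\Omega(d_n)$ lies strictly between $p(t_n)$ and $p(s)=a+\varepsilon s$. So (15) defines $t_{n+1}\in(t_n,s)$ and $d_{n+1}>0$.

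By the concavity of $p$,

$$t_{n+1}-t_n\ge\nu_n+\Omega(d_n)/p'(t_n).$$

Consequently,

$$\chi(t_{n+1})=\varepsilon(t_{n+1}-t_n)-\Omega(d_n)\ge\varepsilon\nu_n-\gamma\Omega(d_n)=\varepsilon d_n(u_n-\gamma\sigma_n).$$

Dividing by $p'(t_{n+1})d_{n+1}=\varepsilon d_n(1+\sigma_n)$, we obtain

$$u_{n+1}+\gamma\ge\frac{u_n+\gamma}{1+\sigma_n}\ge(u_n+\gamma)\exp(-\sigma_n).$$

Since $t_n+\nu_n\le t_{n+1}$, (17) yields (16) for $n+1$. ∎

**Theorem 2.** *Assume that $B(r,t)=\varepsilon t$ with $0<\varepsilon<1$, that $A(r,t)\le\omega(t)$ for a modulus $\omega$, and that the existence condition and (8) hold. Then the iterates (4) are well defined, remain in $U(x_0,s)$, and converge to a solution $x^*$ of (3), with*

$$\|x_n-x^*\|\le2(s-q_n),\quad n=0,1,2,\dots.\tag{18}$$

**Proof.** Apply Lemma 1 with $N=0$, $t_0=0$, $d_0=a=\nu(0)$ and $\gamma=\lambda$. We have $J\le\varepsilon/2$ and $\varepsilon(1+\lambda)/2\le\min\{\frac12,\varepsilon\}$. Hence

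$$(1+\lambda)\exp(-J)\ge1+\lambda-\min\{\tfrac12,\varepsilon\}=\lambda+\max\{\tfrac12,\lambda\},$$

so (14) holds. The sequences (15) satisfy (11) and (13), and $\sum_{m\ge n}d_m\le2(s-t_n)$. Theorem 1 therefore applies. Finally, $t_{n+1}\ge t_n+\nu(t_n)$ and the monotonicity of $r+\nu(r)$ give $t_n\ge q_n$. ∎

## 3. Threshold Theorems

Let $\phi$ be a modulus with $\phi(1)=1$ and $\phi'(1-)>0$, and put $\omega=\lambda\phi$. We denote by $\mathcal K(\phi,\varepsilon,a)$ the class of all problems of Section 1, in all Banach spaces, with

$$R=1,\qquad A(r,t)=\omega(t),\qquad B(r,t)=\varepsilon t.$$

Every modulus that exceeds $\lambda$ somewhere takes this form after a change of scale. The unit of length is then the point at which $\chi$ is smallest. Indeed,

$$\chi(r)=a-a^*+\int_r^1g(t)\,dt,\qquad g=\lambda(1-\phi),\qquad a^*=\int_0^1g(t)\,dt.$$

The existence condition is thus $a\le a^*$. For $\phi(t)=t^\theta$ it is (9) after rescaling. If $a>a^*$, the scalar problem

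$$F(x)=x-\Omega(x_+),\qquad G(x)=-a-\varepsilon x,\qquad x_0=0,\tag{19}$$

where $x_+=\max\{x,0\}$, belongs to the class and has no solution.

Let $a^c$ be the supremum of those $a$ for which (4) is well defined and converges to a solution for every problem in $\mathcal K(\phi,\varepsilon,a)$. The classes increase with $a$, and $a^c\le a^*$. We call $(\phi,\varepsilon)$ *exact* if such convergence holds throughout $\mathcal K(\phi,\varepsilon,a^*)$. In that case $a\le a^*$ is necessary and sufficient for convergence on the whole class.

Let $0<a\le a^*$. The function $g$ is convex, $g(1)=0$, and $g(r)\le\lambda(1-r)$ on $[0,1]$. Hence, for $0\le r<s$,

$$\chi(r)\le\frac{g(r)(1-r)}2\le\frac{\lambda(1-r)^2}{2},\qquad\nu(r)\le\frac{(1-r)^2}{2(\varepsilon+1-r)}.\tag{20}$$

We now prepare the counterexamples. Write $\chi_n=\chi(q_n)$ and $\Delta_n=q_{n+1}-q_n$. Suppose that $\delta>0$ and the indices $M<N$ satisfy

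$$1200\,\delta\le\min\{\varepsilon,\phi(\delta)\},\tag{21}$$

$$q_M>1-8\delta,\qquad q_N>q_M+\delta.\tag{22}$$

Then $\lambda z\le\omega(z)/1200$ for $0\le z\le\delta$. By concavity, $\omega$ has Lipschitz constant at most $2\lambda$ on $[\frac12,1]$. Using (20) and Taylor's formula we get, for $n\ge M$,

$$\varepsilon\le p'(q_n)\le1.01\,\varepsilon,\qquad\Delta_n\le\frac{\chi_n}{\varepsilon}\le\frac{\delta}{30},\qquad\varepsilon\Delta_n\le\chi_{n+1}\le\varepsilon\Delta_n+\lambda\Delta_n^2.\tag{23}$$

For $n\ge N$ define

$$z_N=\frac{\chi_N}{2\varepsilon},\qquad z_{n+1}=\frac{\varepsilon z_n}{\max\{\varepsilon,\;p'(q_n)-\omega(z_n)/60\}},\qquad v_n=\frac{\chi_n}{z_n}.\tag{24}$$

Clearly $z_n/1.01\le z_{n+1}\le z_n\le\delta/60$. We have $z_{n+1}=z_n$ exactly when $60g(q_n)\le\omega(z_n)$. Since $g(q_n)$ is non-increasing, the sequence is then constant from $n$ on.

**Lemma 2.** *Let $0<a\le a^*$ and assume (21), (22). Then $v_n\le2\varepsilon$ for all $n\ge N$. If $z_n\to0$, then for $0<\alpha\le1$*

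$$\sum_{n\ge N}v_n^\alpha\,\omega(z_n)\le\frac{100\,\varepsilon}{\alpha}(2\varepsilon)^\alpha.\tag{25}$$

**Proof.** We have $v_N=2\varepsilon$. Suppose that $v_n\le2\varepsilon$. If $z_{n+1}=z_n$, then $v_{n+1}\le v_n$. Otherwise we use $\Delta_n\le2z_n$, which gives $\lambda\Delta_n\le\omega(z_n)/600$. By (23),

$$\frac{v_{n+1}}{v_n}\le\Big(1+\frac{\lambda\Delta_n}{\varepsilon}\Big)\Big(1-\frac{\omega(z_n)}{60p'(q_n)}\Big)\le1-\frac{\omega(z_n)}{100\,\varepsilon}.$$

This proves the first assertion. If $z_n\to0$, the last estimate holds for every $n\ge N$. Then $v_n^\alpha-v_{n+1}^\alpha\ge\alpha v_n^\alpha\omega(z_n)/(100\varepsilon)$, and summation gives (25). ∎

**Lemma 3.** *Under the hypotheses of Lemma 2, suppose that $\inf z_n>0$. Then $\mathcal K(\phi,\varepsilon,a)$ contains a problem in $\ell^\infty$ whose iterates are well defined, remain in $U(x_0,s)$, and have no convergent subsequence. Thus $a^c\le a$. If in addition $a=a^*$, then $a^c<a^*$.*

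**Proof.** We index the coordinates by $k=0$ and $k\ge N+2$. For each $k$ we construct a function $f_k$ on $\mathbb R$, with $f_k(0)=0$, and numbers $c_n^k$. They determine points $x_n=(y_n^k)_k$ through

$$y_0^k=0,\qquad f_k(y_n^k)+f_k'(y_n^k)(y_{n+1}^k-y_n^k)=c_n^k.\tag{26}$$

For $k=0$ take $f_0'(y)=1-\omega(\min\{y_+,1\})$ and $c_n^0=a+\varepsilon q_n$. Then $y_n^0=q_n$, so that

$$\|x_n-x_m\|\ge|q_n-q_m|.\tag{27}$$

Every other coordinate will follow $\{q_n\}$ for a while, come to rest, and later make a single oscillation.

*Step 1: parameters.* Fix $k\ge N+2$ and put $z=z_k$. Let $i$ be the largest index with $q_i\le q_{k-2}-z$, and let $j$ be the largest index with $q_j\le q_i-2z$. By (22) and (23), $M\le j<i<k-2$. The number $L=q_{k-1}-q_j$ satisfies

$$L\le3z+\Delta_{k-2}+\Delta_i+\Delta_j\le3z+3\chi_j/\varepsilon.$$

By Lemma 2,

$$\chi_j\le\chi_{k-1}+g(q_j)L\le2\varepsilon z_{k-1}+\varepsilon L/100.$$

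Hence $L\le10z_{k-1}$. Put $P=p'(q_j)$ and $\beta=\min\{\varepsilon,\omega(z/4)\}$. Then

$$P\le p'(q_{k-1})+20\lambda z_{k-1}\le p'(q_{k-1})+\omega(z_{k-1})/60.$$

We claim that

$$z(P-\beta/6)\le\varepsilon z_{k-1}.\tag{28}$$

If $\beta=\varepsilon$, this follows from $P\le1.01\varepsilon$. Otherwise $\beta\ge\omega(z_{k-1})/5$ by concavity. Then $P-\beta/6\le p'(q_{k-1})-\omega(z_{k-1})/60$, and (24) gives (28).

*Step 2: the coordinate $k$.* Put $\Gamma=a+\varepsilon q_i$, and define $w$ by $p(q_j)+P(w-q_j)=\Gamma$. Since

$$P(w-q_j)=\chi_j+\varepsilon(q_i-q_j)\ge2\varepsilon z,$$

we have $w-z\ge q_j$. We also have $w+z/2<s$, because

$$\Gamma+Pz/2\le a+\varepsilon q_{k-2}<p(s)\le p(q_j)+P(s-q_j).$$

Let $\Lambda$ be the symmetric tent function of height $\beta$ supported on $[w,w+z/2]$, and set

$$f_k'(y)=1-\min\{\omega(y_+),\;\omega(q_j)-\Lambda(y)\}.$$

Both entries of the minimum have modulus of continuity $\omega$: the first by subadditivity, and the second because $\beta\le\omega(z/4)$ and $\omega$ is concave. Hence so does $f_k'$. Moreover $f_k'(0)=1$ and $\varepsilon\le f_k'\le2$.

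We have $f_k=p$ on $[0,q_j]$ and $f_k(y)=\Gamma+P(y-w)$ on $[q_j,w]$. At $w+z/2$ the value of $f_k$ is $\Gamma+Pz/2+\beta z/4$ and its slope is $P$.

Omitting the superscript $k$, define

$$c_{k-2}=\Gamma+\frac{Pz}2,\qquad c_{k-1}=\Gamma-Pz+\frac{\beta z}4,\qquad c_n=a+\varepsilon q_{\min\{n,i\}}\ \text{ otherwise}.$$

Then (26) gives $y_n=q_n$ for $n\le j$, and $y_n\in[q_j,w]$ for $j\le n\le i$. For $n>i$ it gives

$$y_{k-1}=w+z/2,\qquad y_k=w-z,\qquad y_n=w\quad(n\ne k-1,k).\tag{29}$$

In particular, $x_n\in\ell^\infty$ and $\|x_n\|\le s$ for all $n$.

*Step 3: separation.* We claim that, for $n\ge N$ and $m\ne n$,

$$\|x_n-x_m\|\ge z_n,\qquad\|x_n-x_{n-1}\|\ge\tfrac32z_n.\tag{30}$$

For $n=k\ge N+2$, use (29) if $m>i$ and (27) if $m\le i$. For $n=N$ and $n=N+1$ use (27). Indeed, by (23), each of $\Delta_{N-1},\Delta_N,\Delta_{N+1}$ is at least $\chi_N/(1.01^2\varepsilon)\ge\frac32z_N$.

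*Step 4: the Lipschitz condition.* We show that in every coordinate

$$|c_n-c_m|\le\varepsilon\|x_n-x_m\|\quad\text{for all }m,n.\tag{31}$$

This follows from (27) if $k=0$, or if neither index is $k-2$ or $k-1$. For the pair formed by these two indices, (28) and (30) give

$$0\le c_{k-2}-c_{k-1}=\tfrac32z(P-\beta/6)\le\varepsilon\|x_{k-1}-x_{k-2}\|.$$

Now let $m\ne k-2,k-1$. If $m\ge i$, then

$$0\le c_{k-2}-c_m=Pz/2\le\varepsilon z_{k-2},$$

and (30) applies. If $m<i$, then

$$0\le c_{k-2}-c_m\le\varepsilon(z+q_i-q_m)\le\varepsilon(q_{k-2}-q_m),$$

and (27) applies. Finally, both $c_m$ and $c_{k-1}$ are at most $\Gamma$, so

$$c_m-c_{k-1}\le z(P-\beta/4)\le\varepsilon z_{k-1},\qquad c_{k-1}-c_m\le\Gamma-c_m\le\varepsilon|q_{k-1}-q_m|.$$

With (30) and (27), this proves (31).

*Step 5: the operators.* For $x=(x^k)_k\in\ell^\infty$ put

$$F(x)=(f_k(x^k))_k,\qquad G(x)=\Big(-\inf_n\{c_n^k+\varepsilon\|x-x_n\|\}\Big)_k.$$

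The second formula is McShane's extension [9]. By (31), $G(x_n)=-(c_n^k)_k$ and $G$ has Lipschitz constant at most $\varepsilon$. Since $c_0^k=a$ for all $k$, $G$ maps into $\ell^\infty$ and $\|F(0)+G(0)\|=a$.

The operator $F$ is Fréchet differentiable. Its derivative is diagonal, is invertible everywhere, has modulus $\omega$, and equals $I$ at $0$. By (26), $\{x_n\}$ is the sequence (4). By (30), it has no convergent subsequence.

If $a=a^*$, then $g(q_n)\to0$, so $60g(q_n)<\omega(z_n)$ for some $n\ge N$. This inequality and (22) are strict, and they involve finitely many quantities that depend continuously on $a$. They therefore persist for some $a<a^*$. For that $a$ we again have $\inf z_n>0$, whence $a^c<a^*$. ∎

We come to the main result.

**Theorem 3.** *Let $\phi$ be a modulus with $\phi(1)=1$ and $\phi'(1-)>0$.*

(a) *If $\int_0^1\phi(t)t^{-3/2}dt<\infty$, then $(\phi,\varepsilon)$ is exact for all $\varepsilon<1$ sufficiently close to $1$.*

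(b) *If $\int_0^1\phi(t)t^{-3/2}dt=\infty$, then $a^c<a^*$ for every $\varepsilon\in(0,1)$.*

**Proof.** Take $a=a^*$, so that $s=1$.

(a) Let $m=\phi'(1-)$. By concavity $g(r)\ge\lambda m(1-r)$, and hence $\chi(r)\ge\lambda m(1-r)^2/2$. Since $\omega(t)/t$ is non-increasing, the substitution $t=\lambda m(1-r)^2/2$ gives

$$\int_0^1\frac{\omega(\chi)}{\chi}\,dr\le\sqrt{\frac{\lambda}{2m}}\int_0^{\lambda m/2}\frac{\phi(t)}{t^{3/2}}\,dt.\tag{32}$$

The right side tends to $0$ as $\varepsilon\to1$, so Theorem 2 applies.

(b) Divergence of the integral forces $\phi(t)/t\to\infty$ as $t\to0$. We can therefore choose $\delta$ satisfying (21). By (20), $1-q_{n+1}\ge(1-q_n)/2$. So the first indices $M,N$ with $q_M>1-8\delta$ and $q_N>1-2\delta$ satisfy

$$q_M\le1-4\delta,\qquad q_N\le1-\delta,\tag{33}$$

and (22) holds.

Suppose that $z_n\to0$. On $[\frac12,1]$ the function $g$ has Lipschitz constant at most $2$, and $g(1)=0$. Hence $\chi\ge g^2/4$ there. By (24),

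$$z_n-z_{n+1}\le z_ng(q_n)/\varepsilon\le2z_n^{3/2}v_n^{1/2}/\varepsilon.$$

Since $z_{n+1}\ge z_n/1.01$, it follows that

$$\int_{z_{n+1}}^{z_n}\omega(t)t^{-3/2}dt\le3v_n^{1/2}\omega(z_n)/\varepsilon.$$

Summing and using (25) with $\alpha=\frac12$, we contradict the hypothesis. Hence $\inf z_n>0$, and Lemma 3 applies. ∎

For Hölder derivatives we can be more precise. The notation $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\theta$.

**Theorem 4.** *Let $\phi(t)=t^\theta$, where $0<\theta<1$, and let $0<\varepsilon<1$.*

(a) *If either inequality in (10) holds, then $(\phi,\varepsilon)$ is exact.*

(b) *There is an absolute constant $C$ such that $a^c<a^*$ whenever $(1-\varepsilon)^\theta\ge C(2\theta-1)\varepsilon^{1-\theta}$.*

(c) *For fixed $\theta\le\frac12$, as $\varepsilon\to1$,*

$$1-\frac{a^c}{a^*}\asymp(1-\varepsilon)^{2\theta/(1-2\theta)}\quad(\theta<\tfrac12),\qquad-\log\Big(1-\frac{a^c}{a^*}\Big)\asymp(1-\varepsilon)^{-1/2}\quad(\theta=\tfrac12).$$

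**Proof.** (a) Take $a=a^*$. Both inequalities in (10) imply $\theta>\frac12$. The right side of (32) equals $\lambda^\theta(2/\theta)^{1-\theta}/(2\theta-1)$, which is at most $2\lambda^\theta/(2\theta-1)$. So the first inequality implies (8).

Now let $\eta=1-\theta\le\varepsilon^2/200$. We begin with the classical recursion

$$t_0=0,\quad d_0=a,\quad t_{n+1}=t_n+d_n,\quad p'(t_{n+1})d_{n+1}=\varepsilon d_n+\Omega(d_n),\tag{34}$$

and pass to (15) later. The numbers $D_n=p'(t_n)d_n-\chi(t_n)$ satisfy $D_0=0$ and

$$D_{n+1}-D_n=\int_0^{d_n}[\omega(t)+\omega(t_n)-\omega(t_n+t)]\,dt.\tag{35}$$

The integrand is nonnegative. If $t_{n+1}\le1$, it is at most $\lambda\eta$, because $t^\theta\le\eta+\theta t$ and $(t_n+t)^\theta-t_n^\theta\ge\theta t$. Thus $0\le D_n\le\lambda\eta$ as long as $t_n\le1$.

Put $e_n=1-t_n$. As long as $e_n>\varepsilon/5$, the bound $\chi(t_n)\ge\lambda\theta e_n^2/2$ gives

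$$1\le\frac{d_n}{\nu(t_n)}\le1+\frac{2\eta}{\theta e_n^2}\le1.26.$$

By (20) we then have $e_{n+1}\ge e_n-0.63e_n^2/(\varepsilon+e_n)$. The right side increases with $e_n$, and it exceeds $\varepsilon/5$ when $e_n\ge\varepsilon/4$. In that range we also have $d_n\ge\chi(1-\varepsilon/4)>0$. Hence (34) reaches an index $N$ with $\varepsilon/5<e_N\le\varepsilon/4$.

At this index we apply Lemma 1 with $\gamma=\frac15$, which is allowed since $g(t_N)\le\varepsilon/4$. We have $\nu(t_N)/d_N\ge0.79$ and

$$J\le\frac{(2/\theta)^\eta(\varepsilon/4)^{1-2\eta}}{\varepsilon(1-2\eta)}\le\frac{(33/\varepsilon^2)^{\varepsilon^2/200}}{3.96}\le\frac{33^{1/200}}{3.96}<0.26.$$

Since $0.99\exp(-0.26)>0.7$, (14) holds. The sequences given by (34) up to $N$, and by (15) afterwards, satisfy the hypotheses of Theorem 1.

(b) We first derive a test that is valid for every $a\le a^*$. Suppose that (21) holds and $s>1-\delta$, and choose $M,N$ as in (33). Here $v_n^\theta\omega(z_n)=\omega(\chi_n)$. If $z_n\to0$, then (23) and (25) with $\alpha=\theta$ give

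$$\int_{1-\delta}^s\frac{\omega(\chi)}{\chi}\,dr\le\sum_{n\ge N}\Delta_n\frac{\omega(\chi_{n+1})}{\chi_{n+1}}\le\frac1\varepsilon\sum_{n\ge N}\omega(\chi_{n+1})\le\frac{200\,\varepsilon^\theta}{\theta}.$$

Lemma 3 therefore applies whenever

$$\int_{1-\delta}^s\frac{\omega(\chi)}{\chi}\,dr>\frac{200\,\varepsilon^\theta}{\theta}.\tag{36}$$

For $\theta\le\frac12$, assertion (b) follows from Theorem 3. For $\theta>\frac12$ take $a=a^*$, $C=1200^5$ and $\delta=\varepsilon/1200^4$. Then $\delta^{1-\theta}\le1/1200$. This is clear if $\theta\le\frac34$, and for $\theta>\frac34$ the hypothesis gives $\varepsilon^{1-\theta}\le2/C$. Thus (21) holds. By (20), the integral in (36) is at least

$$\frac{\lambda^\theta\delta^{2\theta-1}}{2\theta-1}\ge1200\,\varepsilon^\theta,$$

which proves (b).

(c) Let $\varepsilon\ge\frac12$, and fix $\delta$, depending only on $\theta$, so that (21) holds. Write $a=(1-\mu)a^*$ with $0<\mu<1$. Since $\lambda\theta(1-r)\le g(r)\le\lambda(1-r)$, we have

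$$(1-s)^2\asymp\mu,\qquad\chi(r)\asymp\lambda[(1-r)^2-(1-s)^2]\quad(0\le r<s).$$

Hence, for small $\mu$ and for $\rho=1$ or $\rho=\delta$,

$$\int_{1-\rho}^s\frac{\omega(\chi)}{\chi}\,dr\asymp\lambda^\theta(1-s)^{2\theta-1}\int_1^{\rho/(1-s)}(u^2-1)^{\theta-1}du\asymp Q,$$

where $Q=\lambda^\theta\mu^{\theta-1/2}$ if $\theta<\frac12$, and $Q=\lambda^{1/2}\log(1/\mu)$ if $\theta=\frac12$.

By (8) and (36) there are constants $c_1,c_2>0$, depending only on $\theta$, such that for small $\mu$ we have $a^c\ge a$ if $Q\le c_1$, and $a^c\le a$ if $Q\ge c_2$. The solutions $\mu$ of $Q=c_1$ and $Q=c_2$ tend to $0$ with $\lambda$. They enclose $1-a^c/a^*$ and have the stated orders. ∎

It remains to compare these results with the classical scheme.

**Proposition.** (a) *Under the hypotheses of [2, Theorem 2], the convergence of (4) and the error bounds given there follow from Theorem 1, using only (11) and (12).*

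(b) *Let $A(r,t)=\lambda t^\theta$ and $B(r,t)=\varepsilon t$, with $\theta,\varepsilon\in(0,1)$. If the hypotheses of Theorem 1 hold for some $R$, with (12) at every step, then*

$$a+\kappa\lambda a^{1+\theta}\le a^*,\qquad\text{where}\quad\kappa=\int_0^\varepsilon[1+u^\theta-(1+u)^\theta]\,du>0.$$

**Proof.** (a) In our normalization, the majorizing sequence of [2] is given by $\bar\rho_0=0$, $\bar\rho_1=a$ and

$$p'(\bar\rho_{n+1})(\bar\rho_{n+2}-\bar\rho_{n+1})=\int_{\bar\rho_n}^{\bar\rho_{n+1}}A(\bar\rho_n,t)\,dt+\varepsilon(\bar\rho_{n+1}-\bar\rho_n).$$

It is strictly increasing, and summing these relations shows inductively that it is bounded by $R$ under (7). Take $t_n=\bar\rho_n$ and $d_n=\bar\rho_{n+1}-\bar\rho_n$. The integral is at least $E_n$, so (11) and (12) hold.

(b) By induction, the given sequences dominate those defined by (34). For the latter we thus have $t_n\to t^*<\infty$ and $d_n\to0$. By (35),

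$$a-a^*\le\chi(t^*)=-\lim D_n\le-D_2.$$

Since $t_1=a$ and $d_1\ge\varepsilon a$, (35) also gives $D_2\ge\kappa\lambda a^{1+\theta}$. ∎

Thus, in the range (10), every criterion derived from (11) and (12) for the Hölder class stops short of $a^*$. Theorem 4 reaches $a^*$, and (19) shows that no criterion can go further.

**Remark.** For $a\le a^*$, problem (19) has $|x_n-x^*|=s-q_n$. So on $\mathcal K(\phi,\varepsilon,a)$ the bound (18) is within a factor $2$ of the best possible one.

For $\frac12<\theta<1$ and $\varepsilon\ge\frac12$, Theorem 4 gives exactness when $(1-\varepsilon)^\theta/(2\theta-1)\le\frac1{16}$, and $a^c<a^*$ when this ratio is at least $C$. We have not optimized the constants, and we do not determine the precise boundary of the set of exact pairs. The threshold for $\varepsilon=0$ is not treated here. Our counterexamples lie in $\ell^\infty$, so the threshold may be larger in particular spaces.

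## References

[1] J. Appell, E. De Pascale, J. V. Lysenko and P. P. Zabrejko, "New results on Newton–Kantorovich approximations with applications to nonlinear integral equations", *Numer. Funct. Anal. Optim.*, 18 (1997), 1–17.

[2] I. K. Argyros, "On the solution of equations with nondifferentiable operators", *Tamkang J. Math.*, 24 (1993), no. 3.

[3] I. K. Argyros, "Concerning the 'terra incognita' between convergence regions of two Newton methods", *Nonlinear Anal.*, 62 (2005), 179–194.

[4] I. K. Argyros, "Weaker conditions for the convergence of Newton-like methods", *Rev. Anal. Numér. Théor. Approx.*, 36 (2007), 39–49.

[5] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[6] X. Chen and T. Yamamoto, "Convergence domains of certain iterative methods for solving nonlinear equations", *Numer. Funct. Anal. Optim.*, 10 (1989), 37–48.

[7] F. Cianciaruso and E. De Pascale, "Newton–Kantorovich approximations when the derivative is Hölderian: old and new results", *Numer. Funct. Anal. Optim.*, 24 (2003), 713–723.

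[8] E. De Pascale and P. P. Zabreiko, "Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement", *Z. Anal. Anwend.*, 17 (1998), 271–280.

[9] E. J. McShane, "Extension of range of functions", *Bull. Amer. Math. Soc.*, 40 (1934), 837–842.

[10] W. C. Rheinboldt, "A unified convergence theory for a class of iterative processes", *SIAM J. Numer. Anal.*, 5 (1968), 42–63.

[11] A. N. Tanyhina, "The generalized Newton–Kantorovich method for equations with nondifferentiable operators", arXiv:1201.2390 (2012).

[12] P. P. Zabrejko and D. F. Nguen, "The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates", *Numer. Funct. Anal. Optim.*, 9 (1987), 671–684.

[13] A. I. Zincenko, "Some approximate methods of solving equations with non-differentiable operators" (Ukrainian), *Dopovidi Akad. Nauk Ukrain. RSR* (1963), 156–161.
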